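# Collusive Revelation: Bounded, Self-Verified, Collusion-Proof Rewards Are Vacuous in Regular Models with Private Sample Sizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a question has no observable answer, experts can be paid by comparing their reports. One would like such a scheme to accommodate experts who hold unknown amounts of evidence, and to withstand a few of them conferring. We show that these goals conflict. Suppose each of $N\ge3$ agents holds arbitrarily many independent observations from a regular parametric model, meaning an analytic likelihood and a smooth prior that satisfy moment and estimability conditions. Suppose also that rewards are bounded and that, whatever the sample sizes, no group of at most three agents can raise its total expected reward. Then the mechanism is *vacuous*: fabricated evidence earns exactly as much as real evidence. For coin flips, two colluders suffice, under any prior that is a beta density times a positive Lipschitz function. Private sample sizes matter: if every agent is known to hold one flip, some of these priors allow every minority coalition to be deterred.

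**Keywords:** Peer prediction, collusion, forecasting, mechanism design

## 1. INTRODUCTION

A decision maker who consults experts about an unverifiable quantity might ask for a reward scheme that is: (1) *self-verifying*, so that payments depend on the reports alone; (2) *valid for private sample sizes*, so that experts disclose how much they know and can be weighted accordingly; and (3) *collusion-proof*, so that a small group cannot profit by coordinating its reports. The collective revelation mechanism of Goel, Reeves and Pennock [7] has the first two properties. Its authors single out independence of the agents' evidence as their most demanding assumption, and illustrate the difficulty with two agents who have seen the same coin.

Independence of reports is partly the agents' choice, because one agent can pass an observation to another. In this paper we ask whether rewards can be designed to make such behavior unprofitable. For bounded rewards and a wide class of continuous models, they can only if they give no incentive to use evidence at all. Neither a larger crowd nor knowledge of the prior changes this conclusion.

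Section 2 specifies the problem. Section 3.1 treats coin flips and coalitions of two, for beta priors and their Lipschitz perturbations. Section 3.2 proves the main result, for coalitions of three in any regular model of finite dimension. With suitable priors, it covers all four families of observations named in [7], as well as models with no conjugate structure. Section 4 discusses limitations. The Appendix shows that the impossibility can fail when sample sizes are known.

### Background and Related Work

Table 1 shows that any two of the three properties are compatible.

| | Self-verifying | Private sample sizes | Resists pairs |
|---|:-:|:-:|:-:|
| Everyone receives the Brier score of the pooled forecast on a public draw | | • | • |
| Collective revelation [7] | • | • | |
| Proposition A.1 (for suitable priors) | • | | • |

*Table 1: Non-vacuous mechanisms for coin flips.*

Peer prediction [11] and the Bayesian truth serum [13] make honesty an equilibrium without ground truth. Frongillo, Chen and Kash [5] elicit private sample sizes under conjugate priors, using public observations. These guarantees concern deviations by one agent.

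The closest work on collusion is that of Jurca and Faltings [10]. For finitely many states and one binary signal per agent, they compute collusion-resistant rewards by linear programming, including against coalitions with side payments. They also note that the coalition of all agents cannot be deterred when side payments are allowed. Han, Schoenebeck, Tao and Xia [8] find the coalition sizes that the mechanism of [11] withstands when agents share neither signals nor money, and remark that signal sharing breaks its truthfulness. Zhao, Chen and Zhou [16] obtain robustness to collusion from incentive margins, and discuss a stronger notion of side-contract-proofness. Our results concern all bounded mechanisms, with two or three colluders in a crowd of any size.

With ground truth, collusive arbitrage is studied in [3, 4]. For private values, Schummer [14] shows that immunity to bribes between pairs forces essentially constant rules. His requirement applies at every profile of types. Ours applies only in expectation over the outsiders' evidence, which leaves the designer free to exploit correlation.

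Several of our tools are borrowed. For beta priors, Lemma 3.2 is the Pólya urn rule [2], applied to the copying move of the Moran model [12]. Lemma 3.3 uses the integration by parts behind the van Trees inequality [6]. Lemma 3.4 uses a one-step estimator [15] to fake an observation, as in sample amplification [1]. Lemma 3.5 parallels the linearity of reallocation-proof division rules [9].

## 2. THE SETTING

As an example, suppose that $N$ clinics are asked about the prevalence $\theta$ of a condition. Each has tested some number of patients, and neither that number nor the results can be audited. We make four assumptions.

1. *Common prior.* The parameter $\theta$ has a positive density $\pi$ on an open set $\Theta$. An observation has a positive density $p_\theta$ with respect to a fixed measure. The mechanism may know both.

2. *Independent evidence of private size.* Agent $i$ holds a sequence $X_i$ of $n_i\ge1$ observations. All observations are independent given $\theta$. Every vector $n=(n_1,\dots,n_N)$ of positive integers is possible.

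3. *Self-verification.* Each agent reports a nonempty sequence of observations, of any length. Her reward $u_i$ is a measurable function of the $N$ reports.

4. *Risk neutrality and side payments.* A coalition $C$ can share its evidence $X_C$, and it maximizes the expectation of $u_C=\sum_{i\in C}u_i$.

Write $M=\sum_i n_i$ and $n_C=\sum_{i\in C}n_i$. Number the observations $x_1,\dots,x_M$, and let $T_i$ be the set of indices held by agent $i$. The symbol $\mathbb E_\theta$ conditions on $\theta$, while $\mathbb E$ also averages over the prior. A mechanism is *bounded* if all its rewards lie in one bounded interval, which we normalize to $[0,1]$.

**DEFINITION 2.1.** *A mechanism is $t$-collusion-proof if, for every $n$, every $C$ with $1\le|C|\le t$, and every possibly randomized rule $\sigma$ that turns $X_C$ into reports for the members of $C$,*
$$\mathbb E\,u_C(\sigma(X_C),X_{-C})\le \mathbb E\,u_C(X_C,X_{-C}).$$

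For $t=1$ this is a weak form of the guarantee in [7], which also holds whatever the other agents' sample sizes.

Asking for raw evidence loses no generality. Take any game, possibly randomized or with several rounds, and any strategies that depend on each agent's own evidence. Let $u_i$ be the expected reward as a function of the evidence fed to those strategies. A coalition can always feed them false evidence, so resistance to coalitions in the game implies Definition 2.1.

With the outsiders' sizes $n_{-C}$ fixed, the payoff of a joint report $y$ in state $\theta$ is
$$U_C(y;\theta)=\mathbb E_\theta\,u_C(y,X_{-C}).$$

**DEFINITION 2.2.** *A mechanism is vacuous if, for every $i$ and $n_{-i}$, there is a single function of $\theta$ that equals $U_i(y;\cdot)$ for almost every report $y$ of every length.*

For discrete observations, "almost every" means every. In a vacuous mechanism, an agent can discard her evidence, simulate data from an arbitrary parameter value, and lose nothing.

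## 3. THE IMPOSSIBILITY OF COLLUSION-PROOF REVELATION

The argument starts from one observation. A small common shift in everybody's data looks like a shift in $\theta$, so a self-verifying mechanism can hardly penalize it. Any penalty that an agent pays for noise in her own report must therefore be matched by a reward for correlation with the other reports. Two agents can manufacture that correlation.

In general this balance has an error term, which a designer who knows the sample sizes can exploit. We bound the error by the agents' *regret*, the amount they would gain by learning $\theta$. Regret is in turn the sum of the marginal values of all further observations. Since honesty is required at every sample size, these two relations can be iterated, and they force the regret to vanish.

Fix $C$ and $n_{-C}$. Let $w_C(k)$ be the supremum of $C$'s expected reward over rules that see $k$ observations, and define
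$$V_C(\theta)=\sup_yU_C(y;\theta),\qquad R_C=V_C(\theta)-U_C(X_C;\theta),$$
$$\rho_C(n)=\mathbb ER_C,\qquad v_C(n)=w_C(n_C)-w_C(n_C-1).$$
Thus $\rho_C$ is the regret and $v_C\ge0$ is the marginal value of an observation. For bounded mechanisms, $0\le R_C\le|C|$.

In every case below, each $U_C(y;\cdot)$ is bounded and continuous, and $\theta$ can be estimated consistently.

**LEMMA 3.1.** *Suppose the mechanism is $t$-collusion-proof and $|C|\le t$.*

*(a) For fixed $n_{-C}$, the honest payoff $\mathbb Eu_C$ depends on the members' sample sizes only through $n_C$.*

*(b) A deviation that ignores one of $C$'s observations loses at least $v_C(n)$.*

*(c) $\rho_C(n)=\sum_{k>n_C}\big(w_C(k)-w_C(k-1)\big)$.*

*(d) If $\rho_i(n)=0$ for all $i$ and $n$, the mechanism is vacuous.*

PROOF. Honesty is optimal, so $\mathbb Eu_C=w_C(n_C)$. This gives (a) and (b).

For (c) we must show that $w_C(k)\to\mathbb EV_C$. Clearly $w_C(k)\le\mathbb EV_C$. A supremum of continuous functions on $\Theta$ equals the supremum of a countable subfamily. By monotone convergence, $\mathbb EV_C$ is therefore approached by $\mathbb E\max_{y\in F}U_C(y;\theta)$ over finite sets $F$. For fixed $F$, choosing the report that is best at a consistent estimate of $\theta$ attains this value as $k\to\infty$.

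For (d), $R_i=0$ almost surely. All densities are positive, so for almost every $y$ we have $U_i(y;\cdot)=V_i$ almost everywhere. The payoff functions of any two such reports are continuous, and hence equal. □

We will also use the following fact. If the mechanism is bounded and $Z$ is an integrable function of $(\theta,X_C)$ with $\mathbb E_\theta Z=0$, then
$$\mathbb E[Zu_C]=-\mathbb E[ZR_C].\tag{3.1}$$

### 3.1 Coin Flips and Two Colluders

Let the observations be Bernoulli($\theta$), and let
$$\pi(\theta)\propto\theta^{\alpha-1}(1-\theta)^{\beta-1}e^{h(\theta)},\tag{3.2}$$
where $\alpha,\beta>0$ and $h$ is $L$-Lipschitz on $[0,1]$ for some $L>0$. This class includes all beta priors and all positive Lipschitz densities on $[0,1]$.

For a function $f$ of the $M$ flips, let $\Delta_{a\leftarrow b}f$ be the change in $\mathbb Ef$ when $x_a$ is overwritten by $x_b$. Define $\Delta_{a\leftarrow H}f$ and $\Delta_{a\leftarrow T}f$ by overwriting $x_a$ with 1 and 0. By exchangeability,
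$$\Delta_{a\leftarrow b}f=\Delta_{b\leftarrow a}f.\tag{3.3}$$

**LEMMA 3.2.** *For every $f$ and $a$,*
$$\sum_{b\ne a}\Delta_{a\leftarrow b}f+\alpha\Delta_{a\leftarrow H}f+\beta\Delta_{a\leftarrow T}f=-\mathbb E\big[h'(\theta)(x_a-\theta)f\big].$$

PROOF. Let $s=\sum_{b\neq a}x_b$ and $D=f(1,x_{-a})-f(0,x_{-a})$. Overwriting $x_a$ by $z$ changes $f$ by $(z-x_a)D$. The left side therefore equals
$$\mathbb E\big[D\,\big(\alpha+s-(\alpha+\beta+M-1)\theta\big)\big].$$
The function $\theta^{\alpha+s}(1-\theta)^{\beta+M-1-s}e^{h(\theta)}$ vanishes at 0 and 1. Integrating its derivative gives
$$\mathbb E\big[\alpha+s-(\alpha+\beta+M-1)\theta+\theta(1-\theta)h'(\theta)\;\big|\;x_{-a}\big]=0.$$
Finally, $\theta(1-\theta)D=\mathbb E[(x_a-\theta)f\mid\theta,x_{-a}]$. □

Define the total gain of pairs from copying, and agent $i$'s total loss from tampering alone, by
$$G=\sum_{i<j}\ \sum_{a\in T_i,\,b\in T_j}\Delta_{a\leftarrow b}(u_i+u_j),$$
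$$K_i=-\sum_{a\in T_i}\Big[\sum_{b\in T_i\setminus\{a\}}\Delta_{a\leftarrow b}u_i+\alpha\Delta_{a\leftarrow H}u_i+\beta\Delta_{a\leftarrow T}u_i\Big].$$
Let $s_i$ be agent $i$'s number of heads. Apply Lemma 3.2 to $u_i$, sum over $a\in T_i$ and over $i$, and use (3.3). For every mechanism, we obtain
$$\sum_iK_i=G+\sum_i\mathbb E\big[h'(\theta)(s_i-n_i\theta)u_i\big].\tag{3.4}$$

**THEOREM 3.1.** *Consider $N\ge2$ agents with Bernoulli observations and a prior of the form (3.2). Every bounded 2-collusion-proof mechanism is vacuous. For beta priors, boundedness is not needed.*

PROOF. Collusion-proofness gives $G\le0$. With Lemma 3.1(b), it also gives $K_i\ge n_i(n_i-1)v_i(n)\ge0$.

If $h$ is constant, (3.4) forces $v_i(n)=0$ whenever $n_i\ge2$. Parts (c) and (d) of Lemma 3.1 then finish the proof.

Now let $h$ be general and the mechanism bounded. Put $\zeta_j=(s_j-n_j\theta)/\sqrt{n_j}$. Hoeffding's inequality gives $\mathbb P(|\zeta_j|>z)\le2e^{-2z^2}$. Fix $\lambda\ge1$ and let $\delta=e^{-2\lambda^2}$. Since $0\le R_j\le1$,
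$$\mathbb E\big[|\zeta_j|R_j\big]\le\lambda\rho_j+\mathbb E(|\zeta_j|-\lambda)_+\le\lambda(\rho_j+\delta).$$
Set $Y(n)=\sum_j\sqrt{n_j}\,(\rho_j(n)+\delta)$. By (3.1) and (3.4), $n_i(n_i-1)v_i(n)\le L\lambda Y(n)$. Lemma 3.1(c) then yields
$$\rho_i(n)\le L\lambda\sum_{k>n_i}\frac{Y(k,n_{-i})}{k(k-1)}.\tag{3.5}$$

We solve this system by a Gronwall argument. Let
$$\mu=2NL\lambda,\qquad c_k=\frac1{(k-1)\sqrt k},\qquad\omega(m)=\prod_{k>m}(1+\mu c_k).$$
Since $\sum_{k\ge2}c_k<3$, we have $1\le\omega(m)\le e^{3\mu}$ for $m\ge1$. Telescoping gives $\mu\sum_{k>m}c_k\omega(k)=\omega(m)-1$.

Let $\Omega(n)=\prod_j\sqrt{n_j}\,\omega(n_j)$ and $q=\sup_nY(n)/\Omega(n)$. Then $q\le2N$. Substituting $Y\le q\Omega$ into (3.5),
$$\sqrt{n_i}\,\rho_i(n)\le L\lambda q\,\frac{\Omega(n)}{\omega(n_i)}\sum_{k>n_i}c_k\omega(k)\le\frac{q\,\Omega(n)}{2N}.$$
Summing over $i$ shows that $q\le q/2+N\delta$, so $q\le2N\delta$. Consequently
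$$\rho_i(n)\le2N\exp\big(6N^2L\lambda-2\lambda^2\big)\prod_j\sqrt{n_j}.$$
Letting $\lambda\to\infty$ gives $\rho_i(n)=0$, and Lemma 3.1(d) applies. □

For beta priors and symmetric mechanisms, the colluders do not even need side payments.

**COROLLARY 3.1.** *Suppose the prior is beta, the mechanism is symmetric in the agents, and each agent holds $m$ flips. If one agent overwrites a random flip of hers with a random flip of a second agent, each of the two gains $K_1/((N-1)m^2)$ in expectation. This gain is positive if honesty is individually optimal and misstating one's number of heads is strictly worse.*

PROOF. With $h$ constant, Lemma 3.2 gives $\sum_{j\ne i}\sum_{a\in T_i,b\in T_j}\Delta_{a\leftarrow b}u_i=K_i$. By symmetry, every $j$ contributes equally. By (3.3), the direction of copying is irrelevant. Overwriting a flip with heads changes the count with positive probability, so the last hypothesis implies $K_1>0$. □

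In particular, with equal sample sizes, the basic mechanism of [7] pays both agents to report a shared coin.

### 3.2 A General Argument for Regular Models

In a general model, copying an observation may be easy to detect. The colluders will instead draw a fresh observation from an estimated distribution.

Call a sequence *negligible* if it is $O(M^{-j})$ for every $j$. Write $Z=\tilde O(M^{\gamma})$ if $\mathbb P(|Z|>M^{\gamma+\varepsilon})$ is negligible for every $\varepsilon>0$. These probabilities include the draw of $\theta$.

**DEFINITION 3.1.** *A model and prior on a connected open set $\Theta\subseteq\mathbb R^d$ are regular if the following hold, with $r$ and $\Lambda$ measurable.*

*(R1) Each $\theta$ has a radius $r(\theta)\in(0,1]$, no larger than its distance to $\Theta^c$, such that $z\mapsto\log p_z(x)$ extends holomorphically to the complex ball $|z-\theta|<r(\theta)$. On this ball $|\log p_z(x)-\log p_\theta(x)|\le\Lambda_\theta(x)$, where $\mathbb E_\theta e^{2\Lambda_\theta}\le2$.*

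*(R2) The Fisher information $I(\theta)$ is invertible, $\pi$ is continuously differentiable, and $\kappa=1/r+\|I^{-1}\|+|\nabla\log\pi|$ has finite moments of all orders under $\pi$.*

*(R3) Some $\Theta$-valued estimator based on $M$ observations has error $\tilde O(M^{-1/2})$.*

Examples include the following.

- *Location families with normal, logistic or Student noise.* Here $r$ and $I$ are constant, and the sample median satisfies (R3). The prior may be any positive $C^1$ density whose logarithmic derivative has all moments.
- *Exponential observations with a gamma prior.* Taking logarithms turns this into a location family with the same properties.
- *Poisson or Bernoulli observations with a normal prior on the natural parameter.* Here $1/r$ and $I^{-1}$ can be taken $O(e^{|\theta|})$, and the transformed sample mean, set to 0 when undefined, satisfies (R3).

We record some consequences of regularity. By Cauchy's estimates, the derivatives of $\log p_z(x)$ of orders $j=1,2,3$ are $O(\kappa^j\Lambda_\theta(x))$ for $|z-\theta|\le r/2$. Since $|p_z|\le e^{\Lambda_\theta}p_\theta$, we may differentiate under integrals over $x$. Hence
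$$\ell_a=\nabla\log p_\theta(x_a)\qquad\text{and}\qquad J_a=\nabla^2p_\theta(x_a)/p_\theta(x_a)$$
have mean zero given $\theta$. Also, $I$ is analytic, with derivative $O(\kappa^3)$ on $|z-\theta|\le r/4$.

All these quantities have finite moments of every order. By the Marcinkiewicz–Zygmund inequality, applied given $\theta$, a sum of at most $M$ conditionally independent, centered terms of this kind has $L^q$ norm $O(\sqrt M)$ for every $q$. In particular, it is $\tilde O(M^{1/2})$.

For disjoint index sets $A$ and $B$, put $S_A=\sum_{a\in A}\ell_a$ and
$$\Gamma(A,B;f)=\mathbb E\big[S_A^\top I^{-1}S_B\,f\big].$$
This measures how much $f$ rewards correlation between the two sets. It is symmetric in $A$ and $B$ and additive in each.

For the rest of this section the model is regular and the mechanism is bounded. We write $\epsilon_M$ for negligible terms that depend only on the model and $N$.

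**LEMMA 3.3.** *For every $n$ and $i$,*
$$\Big|\sum_{a\in T_i}\sum_{b\ne a}\Gamma(a,b;u_i)\Big|\le M^{2/3}\rho_i(n)+\epsilon_M.$$

PROOF. Fix $a$ and let $g(\theta)=\mathbb E_\theta[\ell_au_i]$. Its Jacobian is
$$\mathbb E_\theta\Big[\Big(J_a+\sum_{b\ne a}\ell_a\ell_b^\top\Big)u_i\Big].$$
Consider the vector field $F=\pi I^{-1}g$. By (R2), both $\operatorname{div}F$ and $|F|/r$ are integrable. The cutoffs
$$\chi_k=\min\{1,(k\operatorname{dist}(\theta,\Theta^c)-1)_+\}\cdot\min\{1,(k-|\theta|)_+\}$$
have compact support in $\Theta$ and tend to 1. Their gradients are bounded by $3/r$ and tend to 0. Integration by parts and dominated convergence therefore give $\int\operatorname{div}F=0$.

Expanding the divergence, with $\psi=\operatorname{div}(\pi I^{-1})/\pi$, we get
$$\sum_{b\ne a}\Gamma(a,b;u_i)=-\mathbb E[\xi_au_i],\qquad\xi_a=\psi^\top\ell_a+\operatorname{tr}(I^{-1}J_a).$$
The sum $\Xi=\sum_{a\in T_i}\xi_a$ is centered given $\theta$, and each of its $L^q$ norms is $O(\sqrt M)$. By (3.1), the quantity to be bounded is
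$$|\mathbb E[\Xi R_i]|\le M^{2/3}\rho_i+\mathbb E\big[|\Xi|\,\mathbf 1\{|\Xi|>M^{2/3}\}\big].$$
The last term is negligible. □

The next lemma shows that a coalition can manufacture correlation between any two large parts of its evidence.

**LEMMA 3.4.** *Suppose the mechanism is 2-collusion-proof and $|C|\le2$. Let $A$ and $B$ be disjoint sets of indices held by $C$, each of size at least $M/(4N)$. Then*
$$\Gamma(A,B;u_C)\le-|A||B|\,v_C(n)+M^{2/3}\rho_C(n)+\epsilon_M.$$

PROOF. Compute the estimator $\tilde\theta$ of (R3) from the observations in $B$, and set
$$\hat\theta=\tilde\theta+I(\tilde\theta)^{-1}\frac1{|B|}\sum_{b\in B}\nabla\log p_{\tilde\theta}(x_b).$$
If this point lies outside $\Theta$, use $\tilde\theta$ instead. By Taylor's theorem, the sum equals $S_B-|B|\,I\,(\tilde\theta-\theta)+\tilde O(1)$. Moreover $I(\tilde\theta)^{-1}=I^{-1}+\tilde O(M^{-1/2})$. Since $1/r=\tilde O(1)$, the error $\eta=\hat\theta-\theta$ satisfies
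$$\eta=I^{-1}S_B/|B|+\tilde O(M^{-1})=\tilde O(M^{-1/2}).$$

Consider the deviation that picks $a\in A$ uniformly and replaces $x_a$ by a draw from $p_{\hat\theta}$. Given $\theta$, the resulting reports have density
$$W=\frac1{|A|}\sum_{a\in A}\frac{p_{\hat\theta}(x_a)}{p_\theta(x_a)}$$
relative to the honest reports. By Lemma 3.1(b) and (3.1),
$$v_C(n)\le\mathbb E[(W-1)R_C].\tag{3.6}$$

We have $\max_a\Lambda_\theta(x_a)=\tilde O(1)$. Hence, uniformly in $a$,
$$\frac{p_{\hat\theta}(x_a)}{p_\theta(x_a)}=1+\ell_a^\top\eta+\tfrac12\eta^\top J_a\eta+\tilde O(M^{-3/2}).$$
The averages of $\ell_a$ and $J_a$ over $A$ are $\tilde O(M^{-1/2})$. Therefore
$$W=1+Z+\tilde O(M^{-3/2}),\qquad Z=\frac{S_A^\top I^{-1}S_B}{|A||B|}.$$

Let $\mathcal E$ be the event $|W-1-Z|>M^{-4/3}$, whose probability is negligible. Since $0\le R_C\le2$,
$$\mathbb E[(W-1-Z)R_C]\le M^{-4/3}\rho_C+2\,\mathbb E[(W+|Z|)\mathbf 1_{\mathcal E}].$$
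The contribution of $|Z|$ is negligible by Cauchy–Schwarz. For $W$, we split according to the size of $\eta$.

- Given $\theta$ and the observations in $B$, the mean of $W$ is 1. So $\mathbb E[W\mathbf 1\{|\eta|\ge r\}]=\mathbb P(|\eta|\ge r)$, which is negligible.
- By (R1), $\mathbb E[W^2\mathbf 1\{|\eta|<r\}]\le2$. So the remaining part is at most $\sqrt{2\,\mathbb P(\mathcal E)}$.

Thus (3.6) and (3.1) give $v_C\le-\mathbb E[Zu_C]+M^{-4/3}\rho_C+\epsilon_M$. Multiply by $|A||B|\le M^2$. □

Lemma 3.4 is useful only when the agents have comparable amounts of evidence. Coalitions of three let us carry its consequences to all other sample sizes, and this is their only role. Call $n$ *balanced* if its entries differ by at most one.

**LEMMA 3.5.** *Suppose $N\ge3$ and the mechanism is 3-collusion-proof. Let $n$ and $n^*$ have the same sufficiently large total $M$, with $n^*$ balanced. If $|C|\le2$ and $n_C>|C|$, then $v_C(n)\le2N\,v_C(n^*)$.*

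PROOF. Let $\Phi_i(n)=\mathbb Eu_i$, and take distinct agents $i,j,l$. By Lemma 3.1(a), moving an observation between $i$ and $j$ changes neither $\Phi_i+\Phi_j$ nor $\Phi_i+\Phi_j+\Phi_l$. It therefore leaves $\Phi_l$ unchanged. So, for fixed $M$, each $\Phi_l$ is a function $\phi_l(n_l)$ of the agent's own sample size.

Next compare $(n_i,n_j)=(k+1,1)$ with $(k,2)$, holding the other sizes fixed. This is possible for $1\le k\le M-N$, and it gives
$$\phi_i(k+1)-\phi_i(k)=\phi_j(2)-\phi_j(1).$$
Hence the $\phi_i$ are affine with a common slope, and $\mathbb Eu_C=a_C(M)+b(M)\,n_C$ for some functions $a_C$ and $b$.

It follows that, for fixed $M$, the marginal value $v_C(n)$ is an affine function of $n_C$. It is nonnegative on the range $|C|+1\le n_C\le M-N+|C|$, which has length less than $M$. Since $1\le|C|<N$, the point $n^*_C$ is at distance at least $M/(2N)$ from both ends when $M$ is large. The value there is consequently at least $1/(2N)$ times the maximum. □

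The last lemma shows that an agent who faces a fixed set of peers cannot have very small regret unless she has none.

**LEMMA 3.6.** *Suppose the mechanism is 1-collusion-proof. Fix $i$ and $n_{-i}$, and write $\rho(k)=\rho_i(k,n_{-i})$. If $\rho(k)=O(k^{-j})$ for every $j$, then $\rho(k)=0$ for all $k\ge1$.*

PROOF. Let $\mathcal F$ be the family of functions $U_i(y;\cdot)$, let $V=V_i$, and let $m=\sum_{j\neq i}n_j$. Fix $\theta_0$. Let $D$ and $D'$ be the real balls around it of radii $r(\theta_0)/2$ and $r(\theta_0)/4$. Constants below may depend on $\theta_0$.

By (R1), each $f\in\mathcal F$ extends holomorphically to the ball of radius $r(\theta_0)$, with modulus at most $2^m$. So for all multi-indices $\gamma$,
$$|\partial^\gamma f|\le2^mc^{|\gamma|}\gamma!\quad\text{on }D.\tag{3.7}$$
In particular, $V$ is locally Lipschitz.

*First, $V$ is close to a member of $\mathcal F$ on every small ball.* Take $\theta\in D'$, and let $B$ be the ball of radius $1/k$ around $\theta$. For large $k$ it lies in $D$. Write $\Lambda=\Lambda_{\theta_0}$. Then $\mathbb E_\theta\Lambda\le\mathbb E_{\theta_0}[\Lambda e^\Lambda]\le2$. Thus a sample $y$ of size $k$ from $p_\theta$ has average $\Lambda$-value at most 4 with probability at least $1/2$.

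On $D$ we have $|\nabla\log p_z|\le c\Lambda$. The likelihood of such a sample at any $z\in B$ is therefore at least $e^{-4c}$ times its likelihood at $\theta$. Since $\pi$ is bounded below on $D$, averaging over these samples produces one whose payoff function $f_{\theta,k}\in\mathcal F$ satisfies
$$\int_B|V-f_{\theta,k}|=\int_B(V-f_{\theta,k})\le c'\rho(k).$$

*Second, $V$ is analytic.* Let $\varphi$ be a smooth probability density supported in the unit ball, and put $\varphi_k(z)=k^d\varphi(kz)$. Uniformly over $\theta\in D'$,
$$\big|\partial^\gamma(V*\varphi_k)(\theta)-(\partial^\gamma f_{\theta,k})*\varphi_k(\theta)\big|=O\big(k^{d+|\gamma|}\rho(k)\big)\to0.\tag{3.8}$$
Hence every distributional derivative of $V$ obeys the bound (3.7) on $D'$. So $V$ is real analytic there. Since $\theta_0$ was arbitrary, $V$ is analytic on $\Theta$.

*Third, $V$ can be approached without evidence.* Put $f_k=f_{\theta_0,k}$. By (3.7) and (3.8), $\partial^\gamma f_k(\theta_0)\to\partial^\gamma V(\theta_0)$ for every $\gamma$. Bounds of the form (3.7) hold near every point of $\Theta$. By Arzelà–Ascoli, a subsequence of $(f_k)$ therefore converges locally uniformly, with all derivatives, to an analytic function. This limit has the same Taylor series as $V$ at $\theta_0$. Since $\Theta$ is connected, it equals $V$.

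Along the subsequence, $\mathbb Ef_k(\theta)\to\mathbb EV(\theta)$ by bounded convergence. Each $f_k$ is the payoff of a fixed report, which an agent with any evidence can submit. Honesty must therefore earn $\mathbb EV$ at every sample size. □

We can now prove the main result.

**THEOREM 3.2.** *Consider the setting of Section 2 with $N\ge3$ agents and a regular model and prior. Every bounded 3-collusion-proof mechanism is vacuous.*

PROOF. Let $n^*$ be balanced, with large total $M$. Let $H_i=\sum\Gamma(a,b;u_i)$, where the sum runs over ordered pairs of distinct indices in $T_i$. Summing Lemma 3.3 over the agents gives
$$\sum_iH_i+\sum_{i<j}\Gamma(T_i,T_j;u_i+u_j)\ge-M^{2/3}\sum_i\rho_i(n^*)-\epsilon_M.\tag{3.9}$$

Lemma 3.4 bounds each pair term from above. To bound $H_i$, split $T_i$ uniformly at random into sets $A$ and $B$ with $|A|=\lfloor n_i^*/2\rfloor$. The average of $\Gamma(A,B;u_i)$ is $H_i\,|A||B|/(n_i^*(n_i^*-1))$. Lemma 3.4 thus gives
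$$H_i\le-n_i^*(n_i^*-1)\,v_i(n^*)+4M^{2/3}\rho_i(n^*)+\epsilon_M.$$
Substituting these bounds into (3.9), we obtain a constant $c_N$ such that
$$\sum_{1\le|C|\le2}v_C(n^*)\le c_NM^{-4/3}\sum_{1\le|C|\le2}\rho_C(n^*)+\epsilon_M.\tag{3.10}$$

Let $\tau(M)$ be the largest value of $\rho_C(n)$ over coalitions with $|C|\le2$ and all $n$ of total $M$. By Lemma 3.1(c), such a regret is a sum of marginal values, one at each total $M'>M$. Lemma 3.5 and (3.10) therefore give, for large $M$,
$$\tau(M)\le c_N'\sum_{M'>M}\big(M'^{-4/3}\tau(M')+\epsilon_{M'}\big).$$
Thus, for any $\gamma\ge0$, the bound $\tau(M)=O(M^{-\gamma})$ implies $\tau(M)=O(M^{-\gamma-1/3})$. Starting from $\tau\le2$, we conclude that $\tau$ is negligible.

In particular, $\rho_i(k,n_{-i})$ decays faster than every power of $k$, for each fixed $n_{-i}$. By Lemma 3.6, every individual regret is zero. By Lemma 3.1(d), the mechanism is vacuous. □

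## 4. DISCUSSION

Collective revelation lets the evidence of peers stand in for a public observation. In the models above, with bounded rewards, this substitution works against one agent and fails against three. A single public draw is enough to build non-vacuous rewards that resist every coalition, as in the first row of Table 1. No number of honest peers provides the same protection.

The results have limits. They require honesty at all sample sizes, with no upper bound, as in [7]. Apart from the beta case, they require bounded rewards, which is automatic when payments are nonnegative and come from a fixed budget. Apart from Corollary 3.1, they allow side payments. Regularity excludes priors with finite support. It also excludes priors that put too much mass near a degenerate parameter, such as a gamma prior on a Poisson mean.

Three questions remain. We do not know whether two colluders suffice in every regular model. The theorems concern exact incentives, and in Corollary 3.1 a pair's gain is only of order $1/N$ times an individual's stake in honesty, so the best approximate guarantee is of interest. Finally, a profitable deviation need not damage the aggregate forecast. A designer might therefore aim to make collusion harmless, for instance by inducing colluders to divide their shared evidence among their reports.

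## APPENDIX

## A. THE CASE OF KNOWN SAMPLE SIZES

The following example, in the spirit of [10], shows that Theorem 3.1 depends on sample sizes being private.

**PROPOSITION A.1.** *Let $t\ge1$ and $N\ge2t+1$, and suppose each agent holds and reports exactly one flip. There are a prior of the form (3.2) and a bounded self-verifying mechanism under which no coalition of at most $t$ agents gains by deviating. Every such deviation that changes the number of heads with positive probability loses strictly.*

PROOF. Pay every agent the same amount $g(s)$, where $s\in\{0,\dots,N\}$ is the total number of reported heads. A deviation by a smaller coalition is also available to a coalition of size $t$ that contains it. Since rewards are common, it suffices to consider size exactly $t$.

Start with the uniform prior on $\{1/3,2/3\}$. Let $Y$ be the outsiders' number of heads. We claim that the $2(t+1)$ linear functionals
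$$g\mapsto\mathbb E_\theta\,g(j+Y),\qquad0\le j\le t,\quad\theta\in\{1/3,2/3\},$$
are independent. In terms of generating functions, a dependence would give
$$P(z)(2+z)^{N-t}=Q(z)(1+2z)^{N-t}$$
for polynomials $P$ and $Q$ of degree at most $t<N-t$. The two powers are coprime, so $P=Q=0$.

We can therefore choose $g$ with $\mathbb E_\theta\,g(j+Y)=-(\theta-m_j)^2$, where $m_j$ is the posterior mean after $j$ heads in $t$ flips. The $m_j$ are distinct. Hence a coalition holding $j$ heads strictly prefers reporting $j$ to reporting any other count.

These are finitely many strict inequalities, each continuous in the first $N$ moments of the prior. They remain true for any smooth positive density on $[0,1]$ that is weakly close enough to the two-point prior. Such a density has the form (3.2) with $\alpha=\beta=1$. □
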